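# Minimax Rates For Noise Stability Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a loss over random weight perturbations penalizes sharp minima. Ju, Li and Zhang showed that a two-point variant of SGD finds an $\epsilon$-stationary point of the averaged loss with $O(\epsilon^{-4})$ gradient queries, and that SGD-type iterations can do no better. We give an algorithm with a smaller bound under the same assumptions, and prove it optimal among all randomized algorithms up to logarithmic factors. For Gaussian perturbations of scale $\rho$, the leading term is $\Delta(\sigma^2/\rho+L^2\rho\sqrt d)\,\epsilon^{-3}$. Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $d$ the dimension. The lower bound holds once $d$ exceeds a squared logarithm, and its $\sqrt d\,\epsilon^{-3}$ term persists even when all derivatives of the loss are available exactly. We also determine the number of sequential rounds up to logarithmic factors, reducing it from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.

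## 1. Introduction

Training methods that favor flat regions of the loss often generalize well. Sharpness-aware minimization [8] seeks such regions through worst-case perturbations. An alternative is to average over perturbations. Given a nonconvex $f:\mathbb R^d\to\mathbb R$ and a symmetric distribution $\mathcal P$, one minimizes

$$F(W):=\mathop{\mathbb E}_{U\sim\mathcal P}[f(W+U)].\tag{1}$$

Ju, Li and Zhang [11] proposed noise stability optimization (NSO), which averages stochastic gradients at $W\pm U$ over $k$ perturbations per step. Extending the analysis of [9], they bound $\mathbb E\|\nabla F\|^2$ by $O((kT)^{-1/2})$ after $T$ steps. With $H=\mathbb E\|U\|^2$, their theorem reaches accuracy $\epsilon$ using

$$O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta(\sigma^2+L^2H)}{\epsilon^4}\Big)\tag{2}$$

queries. Their lower bounds concern SGD and its variants, and do not involve $H$. This leaves the complexity of problem (1) itself open.

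General results do not settle it. For a smooth objective, the optimal rate is $\epsilon^{-2}$ with exact gradients [5], even in fixed dimension [13, 18], and $\epsilon^{-4}$ with noisy gradients [1]. SPIDER [7] attains $\epsilon^{-3}$ when the stochastic gradients are mean-square Lipschitz. This covers (1) when $\sigma=0$, but the noisy oracle of [11] need not have that property. In the other direction, the $\epsilon^{-3}$ lower bound of [1] uses adversarial oracle noise. It does not apply when $f$ is observed exactly and the algorithm chooses the perturbations.

This paper determines the complexity of (1) for Gaussian perturbations in every parameter, up to logarithmic factors. We prove three results.

- An upper bound for every symmetric $\mathcal P$, never larger than (2) up to a constant. It removes the perturbation from the $\epsilon^{-4}$ term. When $\mathcal P$ has a Gaussian component, the whole bound is $O(\epsilon^{-3})$.
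- A matching lower bound for all randomized algorithms. The main step writes the noise into $f$ itself, at frequencies that Gaussian averaging erases.
- Nearly matching bounds on the number of sequential rounds. For general smooth functions in high dimension, parallel queries do not reduce this number [17]. For (1), they do.

Several ingredients come from earlier work. Our recursion is a form of nested, tree-based variance reduction [7, 16, 2], with batch sizes chosen as in multilevel Monte Carlo [10]. Our difference estimator is related to reflection coupling [12] and weak derivatives [14]. The lower bound combines chain functions [5, 1], a direct sum as in [7], and random bumps as in Bakhvalov's bounds for integration [3]. To keep the dimension small, our chain uses a hierarchy of registers with growing scales and hidden random centers. Wu et al. [15] used such a hierarchy for Hessian-Lipschitz problems. Our bound on rounds adapts the reweighting of Gaussian samples developed for convex optimization in [4, 6].

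**Notations:** Norms are Euclidean or operator norms, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The symbols $O,\lesssim,\asymp$ hide universal constants, and $c,C$ denote such constants. A tilde also hides logarithms. The vector $Z$ is standard Gaussian. Our $L,M,\Delta$ are the $C_1,C_2,D^2$ of [11].

## 2. Algorithm

We keep the assumptions of [11].

**Assumption 1** *For a random seed $z$ and every $W$, the oracle satisfies $\mathbb E_z\,g_z(W)=\nabla f(W)$ and $\operatorname{Var}g_z(W)\le\sigma^2$.*

**Assumption 2** *The gradient of $f$ is $L$-Lipschitz, $F(W_0)-\inf F\le\Delta$, and $\mathcal P$ is symmetric with $H=\mathbb E\|U\|^2<\infty$.*

Write $U=U'+\rho Z$ with $U'$ independent of $Z$. This is always possible with $\rho=0$. For $N(0,\Sigma)$ we take $\rho^2=\lambda_{\min}(\Sigma)$. In all cases $H\ge\rho^2d$. Below, each occurrence of $g$ is an oracle call with a fresh seed.

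We estimate $\nabla F(W)$ with the two-point rule of NSO:

$$\mathsf P(W)=\tfrac12\big(g(W+U)+g(W-U)\big).$$

Most steps only estimate a change $\nabla F(W)-\nabla F(W')$. Let $r=\|W-W'\|$ and $e=(W-W')/r$. Set $\mathsf D(W,W')=0$ if $r=0$, and otherwise

$$\mathsf D(W,W')=\begin{cases}g(W+U)-g(W'+U),&r>\rho,\\[2pt] \dfrac r{2\tau}\big(g(Y+\tau e)-g(Y-\tau e)\big),&r\le\rho.\end{cases}\tag{3}$$

Here, with an independent standard Gaussian $Z'\in\mathbb R^3$,

$$Y=\tfrac12(W+W')+U'+\rho\big(Z-\langle Z,e\rangle e\big),\qquad \tau=\|(r/2,0,0)+\rho Z'\|.$$

The second case queries two points about $\rho$ apart and scales their difference down. This shrinks the oracle noise, and the law of $\tau$ makes the estimate exactly unbiased. The two points share their perturbation orthogonal to $e$, which keeps $d$ out of the variance.

**Algorithm 1 Multiscale NSO**

**Input:** $W_0$, step length $\eta$, number of steps $T$, batch sizes $k_0,\dots,k_J$

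1. For $t=0,\dots,T-1$:
   - If $2^J$ divides $t$, let $v_t$ be the mean of $k_J$ independent copies of $\mathsf P(W_t)$.
   - Otherwise, let $2^j$ be the largest power of two dividing $t$. Let $v_t$ be $v_{t-2^j}$ plus the mean of $k_j$ independent copies of $\mathsf D(W_t,W_{t-2^j})$.
   - Set $W_{t+1}=W_t-\eta\,v_t/\|v_t\|$, staying in place if $v_t=0$.
2. Let $\bar v=\frac1T\sum_t\|v_t\|$. Return $\widehat W=W_t$, with $t$ uniform on $\{t:\|v_t\|\le2\bar v\}$.

## 3. Main Results

Set $\bar\rho=\max\{\rho,\epsilon/L\}$ and

$$N_\epsilon:=\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2+L^2H}{\epsilon^2}+\frac{\Delta}{\epsilon^3}\Big(\frac{\sigma^2}{\bar\rho}+L^2\sqrt H\Big).\tag{4}$$

**Theorem 3 (Abridged version of Theorems 4 and 7)** *Let Assumptions 1 and 2 hold, with $\epsilon^2\le cL\Delta$.*

1. *For every $\mathcal P$, Algorithm 1 achieves $\mathbb E\|\nabla F(\widehat W)\|^2\le\epsilon^2$ with $O(N_\epsilon)$ queries.*
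2. *For $\mathcal P=N(0,\rho^2\mathrm{Id}_d)$ and $d\ge C\log^2(2+N_\epsilon)$, every randomized algorithm needs $\widetilde\Omega(N_\epsilon)$ queries. When $\sigma=0$, this holds even if each query returns the value and all derivatives of $f$.*

Each term of (4) is at most the expression in (2). For the last term, note that $\Delta L^2\sqrt H/\epsilon^3$ is the geometric mean of $L\Delta/\epsilon^2$ and $\Delta L^3H/\epsilon^4$.

For isotropic Gaussian perturbations with $\epsilon\le\min\{L\rho,\Delta/(\rho\sqrt d)\}$, the comparison is as follows. The last column comes from Theorem 10.

| | Gradient queries | Sequential rounds |
|---|---|---|
| NSO [11] | $O\big(L\Delta(\sigma^2+L^2\rho^2d)\,\epsilon^{-4}\big)$ | $O(L\Delta\,\epsilon^{-2})$ |
| Our upper bounds | $O\big(\Delta(\sigma^2/\rho+L^2\rho\sqrt d)\,\epsilon^{-3}\big)$ | $\widetilde O(\Delta\rho^{-1}\epsilon^{-1})$ |
| Our lower bounds | $\widetilde\Omega\big(\Delta(\sigma^2/\rho+L^2\rho\sqrt d)\,\epsilon^{-3}\big)$ | $\widetilde\Omega(\Delta\rho^{-1}\epsilon^{-1})$ |

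Gaussian averaging therefore has two opposite effects. It lowers the exponent from four to three with noisy gradients, and raises it from two to three with exact gradients. A small example shows the first effect.

**Example 1** *Let $f(w)=w^2/2$ and $\mathcal P=N(0,\rho^2)$, with independent oracle errors of variance $\sigma^2$. For $0<|w-w'|=r\le\rho$, Lemma 5 and its proof show that both formulas in (3) are unbiased. The first has variance $2\sigma^2$, however small $r$ is. The second has variance at most $\sigma^2r^2/(2\rho^2)$.*

Theorem 4 also improves the second bound of [11], which assumes a Lipschitz Hessian. We do not prove a matching lower bound for that smaller class, or for dimensions below the squared logarithm. The query and round bounds are attained by two different algorithms. Whether one algorithm attains both with the optimal dependence on $d$ remains open.

## Appendix A. Upper Bound

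**Theorem 4** *Let Assumptions 1 and 2 hold, with $\epsilon^2\le L\Delta$. With suitable parameters, Algorithm 1 achieves $\mathbb E\|\nabla F(\widehat W)\|^2\le\epsilon^2$ using $O(N_\epsilon)$ queries. If $\nabla^2f$ is also $M$-Lipschitz and $G=\mathbb E\|U\|^4<\infty$, the same guarantee can be achieved with a number of queries that is*

$$O\Big(\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2+M^2G}{\epsilon^2}+\frac\Delta{\epsilon^3}\Big(\frac{\sigma^2}{\bar\rho}+M^2G^{3/4}\Big)\Big).$$

### A.1. Proof Overview

Let $(\bar L,\bar r)=(L,\sqrt H)$ for the first claim and $(\bar L,\bar r)=(3MG^{1/4},G^{1/4})$ for the second. In both cases $\bar r\ge\rho$. Define the nondecreasing function

$$s(r)^2=\bar L^2r^2+2\sigma^2\min\{1,r^2/\rho^2\},$$

reading the minimum as $1$ when $\rho=0$. The next two lemmas are proved in Appendix C.

**Lemma 5** *The estimators satisfy $\mathbb E\,\mathsf P(W)=\nabla F(W)$ and $\mathbb E\,\mathsf D(W,W')=\nabla F(W)-\nabla F(W')$. Moreover,*

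$$\operatorname{Var}\mathsf P(W)\le\sigma^2+\bar L^2\bar r^2,\qquad\operatorname{Var}\mathsf D(W,W')\le s(\|W-W'\|)^2.$$

**Lemma 6** *Let $\eta=\epsilon/L$ and $T=\lceil L\Delta/\epsilon^2\rceil$. Apply the update and output rules of Algorithm 1 to any random vectors $v_t$ with $\mathbb E\|v_t-\nabla F(W_t)\|^2\le\epsilon^2$. Then $\mathbb E\|\nabla F(\widehat W)\|^2\le49\epsilon^2$.*

**Proof of Theorem 4** Take $\eta,T$ from Lemma 6, so that $T\eta\le2\Delta/\epsilon$. Put $r_j=2^j\eta$, and let $J\ge0$ be the least integer with $r_J\ge\bar r$. Summing geometric series on each side of $\bar\rho$ gives

$$S:=\sum_{j<J}\frac{s(r_j)}{\sqrt{r_j}}\lesssim\bar L\sqrt{\bar r}+\frac{\sigma}{\sqrt{\bar\rho}}.$$

Choose

$$k_j=1+\Big\lfloor\frac{2S\,s(r_j)\sqrt{r_j}}{\epsilon^2}\Big\rfloor\quad(j<J),\qquad k_J=1+\Big\lfloor\frac{2(\sigma^2+\bar L^2\bar r^2)}{\epsilon^2}\Big\rfloor.$$

Say that step $t$ has level $j$ if it uses the batch size $k_j$. If $j<J$, then step $t-2^j$ has a higher level, and $\|W_t-W_{t-2^j}\|\le r_j$. Unrolling the recursion writes $v_t-\nabla F(W_t)$ as a sum of batch errors at deterministic times, at most one per level. These errors are martingale differences. By Lemma 5,

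$$\mathbb E\|v_t-\nabla F(W_t)\|^2\le\frac{\sigma^2+\bar L^2\bar r^2}{k_J}+\sum_{j<J}\frac{s(r_j)^2}{k_j}\le\epsilon^2.$$

Level $j<J$ occurs at most $T2^{-j}=T\eta/r_j$ times, and level $J$ at most $1+T\eta/r_J$ times. The number of queries is therefore at most a constant times

$$T+\frac{T\eta\,S^2}{\epsilon^2}+\Big(1+\frac{T\eta}{r_J}\Big)\frac{\sigma^2+\bar L^2\bar r^2}{\epsilon^2}\lesssim\frac{L\Delta+\sigma^2+\bar L^2\bar r^2}{\epsilon^2}+\frac\Delta{\epsilon^3}\Big(\frac{\sigma^2}{\bar\rho}+\bar L^2\bar r\Big),$$

where we used $r_J\ge\max\{\bar r,\bar\rho\}$. Apply Lemma 6 and replace $\epsilon$ by $\epsilon/7$. ∎

## Appendix B. Lower Bound

An algorithm knows $\mathcal P$ and all parameters. It may randomize, query any points adaptively, and output any point. It may also reuse seeds, as NSO does, but it sees only the oracle's replies. Its cost is its worst-case number of queries.

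We allow the noise scale to differ between layers. Say that $N(0,\Sigma)$ has *width* $w$ if every distinct eigenvalue of $\Sigma$ has multiplicity at least $w$. An isotropic Gaussian has width $d$. Recall that $\rho^2=\lambda_{\min}(\Sigma)$, which may be zero, and $H=\operatorname{Tr}\Sigma$.

**Theorem 7** *Let $\epsilon^2\le cL\Delta$ and $\Lambda=\log(2+N_\epsilon)$, and let $\mathcal P=N(0,\Sigma)$ have width $C\Lambda^2$. Suppose an algorithm with $N$ queries achieves $\mathbb E\|\nabla F(\widehat W)\|\le\epsilon$ on every instance satisfying Assumptions 1 and 2. Then*

$$N\ge cN_\epsilon/\Lambda^{12}.$$

*When $\sigma=0$, this holds even if $f$ is $C^\infty$ and each query reveals its germ, hence its value and all derivatives.*

We build one chain function and hide it in two ways. Throughout, we rotate and translate so that $\Sigma$ is diagonal and $W_0=0$.

### B.1. A Chain in Low Dimension

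Fix smooth maps on $\mathbb R^m$ with the following properties.

- $\varphi:\mathbb R^m\to\mathbb R^m$ is odd and $1$-Lipschitz, with $\|\varphi\|\le3$ and $\varphi(u)=u$ for $\|u\|\le2$.
- $\chi$ is radial and nonincreasing. It equals $1$ for $\|u\|\le\frac18$ and $0$ for $\|u\|\ge\frac14$.
- $\psi$ is radial and nonincreasing. It equals $0$ for $\|u\|\ge\frac12$, and its radial slope is at most $-3$ for $\frac18\le\|u\|\le\frac14$.

We use radial profiles that do not depend on $m$ and are eventually constant. The first two derivatives of these maps are then bounded by universal constants. Put $q_a(u)=3+\langle a,\varphi(u)\rangle$. A *key* is a unit vector $a\in\mathbb R^m$. We call $q_a\in[0,6]$ its *guide*, $\chi(\cdot-a)$ its *gate*, and $\psi(\cdot-a)$ its *ramp*.

A chain of depth $\ell$ consists of an ordered list of keys and three functions on $\mathbb R^{(2\ell+1)m}$: a background $B_\ell$, a reward $R\in[0,V_\ell]$, and a final gate $Q$. There is also a curvature $\theta\ge1$, which equals $1$ unless the whole chain has depth zero.

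*Depth zero.* There is one key $a$, called a *leaf*. Set

$$B_0(x)=\tfrac\theta2\|x\|^2,\qquad R(x)=q_a(x),\qquad Q(x)=\chi(\theta x-a),\qquad V_0=6.$$

The *register* of this key is $\theta x$.

*Depth $\ell\ge1$.* Take two chains $(R^-,Q^-)$ and $(R^+,Q^+)$ of depth $\ell-1$, both in the same variable $x$, and two new keys $a,a'$. Order the keys as follows: those of the minus chain, then $a$, then those of the plus chain, then $a'$. Let $r=(3/2)^\ell$ and write a point as $(x,ru,rv)$. The registers of $a$ and $a'$ are $u$ and $v$. Define

$$\begin{aligned}
P^-&=R^-(x)+rQ^-(x)\,q_a(u),\\
P^+&=V_{\ell-1}+6r+R^+(x)+rQ^+(x)\,q_{a'}(v),\\
R&=\big(1-\chi(u-a)\big)P^-+\chi(u-a)P^++r\psi(u-a),
\end{aligned}\tag{5}$$

and

$$Q=\chi(v-a'),\qquad B_\ell=B_{\ell-1}(x)+\tfrac r2(\|u\|^2+\|v\|^2),\qquad V_\ell=2V_{\ell-1}+(12+\max\psi)\,r.$$

The chain has dimension $p=(2\ell+1)m$. It has $n=2^\ell$ leaves among $K=3n-2$ keys $a_1,\dots,a_K$. A point *touches* $a_i$ if the register of $a_i$ at that point is within distance $\frac12$ of $a_i$.

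Let $\kappa=(\kappa_i)$ assign a vector in $\mathbb R^m$ to each leaf, and put $\|\kappa\|_\infty=\max_i\|\kappa_i\|$. Define $h(x;\kappa)$ to be $B_\ell-R$ with each leaf guide $q_{a_i}$ replaced by $q_{\kappa_i}$. The gates are left unchanged. Let $\mathbf a$ be the tuple of leaf keys.

**Lemma 8** *There is a universal $C_0\ge1$ such that the following hold, with $c_0=1/(32C_0)$.*

*(a) We have $\|\nabla^2h(x;\mathbf a)\|\le C_0\theta$ and $h(x;\kappa)=h(x;0)-\Gamma_\kappa(x)$, where $\Gamma_\kappa$ is linear in $\kappa$. The function $\Gamma_\kappa$ and its first two derivatives are bounded by $C_0\|\kappa\|_\infty$.*

*(b) Let $\bar h(x;\kappa)=\mathbb E\,h(x+\varrho Z;\kappa)$ with $0\le\varrho\sqrt p\le c_0$. Let $\|\kappa-\mathbf a\|_\infty,\|\kappa'-\mathbf a\|_\infty\le c_0$. Then $\bar h(0;\kappa')-\bar h(x;\kappa)\le2C_0n/\theta$ for all $x$. Moreover, $\|\nabla\bar h(x;\kappa)\|\ge\frac1{16}$ unless $x$ touches $a_K$.*

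*(c) There are functions $h_j$ such that $h(\cdot;\kappa)=h_j(\cdot;\kappa)$ near every point that touches none of $a_j,\dots,a_K$. The function $h_j$ depends only on $a_1,\dots,a_{j-1}$, on $\kappa_i$ for leaves $i\le j$, and on $a_j$ if $j$ is not a leaf.*

Now draw the keys independently and uniformly from $\{\pm m^{-1/2}\}^m$, and fix $A\ge1$. For each leaf $i$ and each label $z$ in a finite set, draw a *hint* $\xi_{z,i}\in\{\pm Am^{-1/2}\}^m$ with mean $a_i$. Given the keys, all coordinates of all hints are independent. Write $\xi_z=(\xi_{z,i})_i$. If $A=1$, then $\xi_z=\mathbf a$.

In the *chain game*, a query $(x,z)$ returns the germs of $h(\cdot;0)$ and $h(\cdot;\xi_z)$ at $x$.

**Lemma 9** *Consider an algorithm for the chain game with at most $N$ queries, where $8(N+1)K^2\le\exp(m/8)$. Suppose that either $N<nA^2/8$, or $A=1$ and the queries are made in fewer than $n$ rounds. Then the output touches $a_K$ with probability at most $\frac14$.*

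Both examples below use the same conventions. Let

$$m=\big\lceil C'\log(2+\max\{N,N_\epsilon\})\big\rceil$$

for a large constant $C'$, and suppose that $\mathcal P$ has width $m^2$. Each example specifies a length $0<t\le N_\epsilon$. If $t\ge1$, take $\theta=1$ and $\ell=\lfloor\log_2t\rfloor$. Otherwise take $\theta=1/t$ and $\ell=0$. In both cases,

$$n/\theta\le t,\qquad(1+t)/3\le n\le1+t,\qquad p+m\le m^2,\qquad8(N+1)K^2\le\exp(m/8).\tag{6}$$

We take $c$ small enough that $2^{13}C_0^2\epsilon^2/\Delta\le L/2$.

### B.2. An Example with Noisy Gradients

Let $X$ consist of $p$ coordinates whose perturbation variance is $\rho^2$. Set

$$\alpha=64\epsilon,\qquad\lambda=32C_0\max\{m\rho,4\epsilon/L\},\qquad t=\frac\Delta{2C_0\alpha\lambda},\qquad A=\max\Big\{1,\frac\sigma{2C_0\alpha}\Big\}.$$

Then $t\le L\Delta/\epsilon^2\le N_\epsilon$. Define

$$f(W)=\alpha\lambda\,h(X/\lambda;\mathbf a),\qquad g_z(W)=\nabla_W\big[\alpha\lambda\,h(X/\lambda;\xi_z)\big],$$

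where each fresh seed $z$ carries fresh hints.

By Lemma 8(a), the oracle is unbiased. Its error is zero if $A=1$, and at most $2C_0\alpha A=\sigma$ otherwise. The Hessian of $f$ has norm at most $C_0\theta\alpha/\lambda$. This is at most $L/2$ if $\theta=1$, and equals $2^{13}C_0^2\epsilon^2/\Delta\le L/2$ if $\theta=1/t$. Lemma 8(b) applies with $\varrho=\rho/\lambda$ and bounds the initial gap by $2C_0\alpha\lambda t=\Delta$. Both assumptions therefore hold.

One query of the chain game simulates one oracle call. If the output touches $a_K$ with probability at most $\frac14$, then $\mathbb E\|\nabla F(\widehat W)\|\ge\frac34\cdot\frac\alpha{16}>\epsilon$. By Lemma 9, a successful algorithm has

$$N\ge\frac{nA^2}8\gtrsim\Big(1+\frac\Delta{\epsilon\max\{m\rho,\epsilon/L\}}\Big)\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).\tag{7}$$

### B.3. An Example with Exact Gradients

We now store the hints in $f$. Extra coordinates select which hint a query sees, and Gaussian averaging replaces the hints by their mean. Independent copies of this construction produce the factor $\sqrt H$.

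**Parameters.** Split each eigenspace of $\Sigma$ with a positive eigenvalue into blocks of $m^2$ coordinates. This discards at most half of each such eigenspace. Let $\rho_b^2$ be the variance in block $b$, and put $S^2=\sum_b\rho_b^2$. Then $H/2\le m^2S^2\le H$. For a small constant $c_1\le\frac14$, let

$$A=\frac{c_1LS}{\epsilon m^5}.\tag{8}$$

In this subsection, assume $A\ge1$. In particular, $S\ge4\epsilon/L$. Set

$$\alpha_b=\frac{64\epsilon\rho_b}S,\qquad\lambda_b=32C_0m\rho_b,\qquad t=\frac\Delta{2^{12}C_0^2\,\epsilon mS}.$$

Both $t$ and $nA^2\le(1+t)A^2$ are at most $N_\epsilon$.

**The function.** Choose a smooth $1$-periodic $\gamma:\mathbb R\to[0,1]$ that vanishes near the integers and equals $1$ at distance at least $1/(4m)$ from them. We can arrange $|\gamma'|\lesssim m$ and $|\gamma''|\lesssim m^2$.

In block $b$, use coordinates $(X,y)\in\mathbb R^p\times\mathbb R^m$, and draw keys and hints with labels in $\{0,1\}^m$. With $\omega=\rho_b/\sqrt m$, define

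$$z(y)=\big(\lfloor y_j/\omega\rfloor\bmod2\big)_{j\le m},\qquad\beta(y)=\prod_{j\le m}\gamma(y_j/\omega),\qquad\mu=\Big(\int_0^1\gamma\Big)^m\ge\tfrac12,$$

$$\kappa(y)=\mu^{-1}\beta(y)\,\xi_{z(y)},\qquad f_b(X,y)=\alpha_b\lambda_b\,h\big(X/\lambda_b;\kappa(y)\big).$$

Let $f=\sum_bf_b$. It is $C^\infty$, because $\beta$ vanishes near every point where $z(y)$ changes.

**Smoothness.** Entrywise bounds give $\|\nabla\beta\|\lesssim m^2/\rho_b$ and $\|\nabla^2\beta\|\lesssim m^4/\rho_b^2$. On a cell with label $z$, and with $x=X/\lambda_b$,

$$f_b=\alpha_b\lambda_b\big[h(x;\mathbf a)+\Gamma_{\mathbf a}(x)-\mu^{-1}\beta(y)\Gamma_{\xi_z}(x)\big].$$

Lemma 8(a) yields

$$\|\nabla^2f_b\|\le\frac{C_0\theta\alpha_b}{\lambda_b}+C\alpha_b\lambda_bA\Big(\frac1{\lambda_b^2}+\frac{m^2}{\lambda_b\rho_b}+\frac{m^4}{\rho_b^2}\Big)\le\frac{2\theta\epsilon}{mS}+O(c_1L).$$

The first term is at most $L/2$ if $\theta=1$, and equals $2^{13}C_0^2\epsilon^2/\Delta\le L/2$ if $\theta=1/t$. The second is at most $L/2$ for small $c_1$. Since $\nabla^2f$ is block diagonal, $\nabla f$ is $L$-Lipschitz.

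**The averaged function.** Let $\bar\kappa(y)=\mathbb E\,\kappa(y+\rho_bZ)$. The perturbations of $X$ and $y$ are independent, and $h$ is affine in $\kappa$. Hence $F=\sum_bF_b$, where

$$F_b(X,y)=\alpha_b\lambda_b\,\bar h\big(X/\lambda_b;\bar\kappa(y)\big),\qquad\varrho=\rho_b/\lambda_b=c_0/m.$$

The map $\kappa$ has period $2\omega$ in each coordinate. Its mean over a period is $\bar\xi=2^{-m}\sum_z\xi_z$.

Modulo $2\omega$, a Gaussian of variance $\rho_b^2$ has Fourier coefficients of modulus $\exp(-\pi^2j^2m/2)$. Its density relative to the uniform law thus differs from $1$ by at most $2\sum_{j\ge1}\exp(-\pi^2j^2m/2)\le\exp(-m)$. For $m$ independent coordinates, the $L^1$ distance from uniform is at most $m\exp(-m)$. Since $\|\kappa(y)\|_\infty\le2A$,

$$\sup_y\|\bar\kappa(y)-\bar\xi\|_\infty\le2Am\exp(-m)\le c_0/2.$$

Let $\mathcal G_b$ be the event $\|\bar\xi-\mathbf a\|_\infty\le c_0/2$. By Chebyshev's inequality and a union bound over the leaves, it fails with probability at most $4nA^22^{-m}/c_0^2\le\frac14$.

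Our hard distribution draws the blocks independently, each conditioned on $\mathcal G_b$. Then $\|\bar\kappa(y)-\mathbf a\|_\infty\le c_0$ for every $y$ in every block. By Lemma 8(b), the initial gap is at most $2C_0t\sum_b\alpha_b\lambda_b=\Delta$. Every instance in the support therefore satisfies both assumptions with the exact oracle.

**Query cost.** Suppose $N<nA^2/8$. Fix a block $b$ and the data of all other blocks. For the moment, draw block $b$ without conditioning, and let the algorithm keep its cap of $N$ queries on all inputs.

The germ of $f_b$ at $(X,y)$ is determined by the reply to the game query $(X/\lambda_b,z(y))$, because $h$ is affine in $\kappa$. By Lemma 9, the output misses the last key of block $b$ with probability at least $\frac34$. This event and $\mathcal G_b$ hold together with probability at least $\frac12$. So the output also misses that key with probability at least $\frac12$ conditionally on $\mathcal G_b$.

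Lemma 8(b) now gives $\mathbb E\|\nabla F_b(\widehat W)\|\ge\alpha_b/32$ under the hard distribution. By Cauchy–Schwarz,

$$\mathbb E\|\nabla F(\widehat W)\|\ge\sum_b\frac{\rho_b}S\,\mathbb E\|\nabla F_b(\widehat W)\|\ge2\epsilon.$$

A successful algorithm must therefore have

$$N\ge\frac{nA^2}8\gtrsim\Big(1+\frac\Delta{\epsilon\sqrt H}\Big)\frac{L^2H}{m^{12}\epsilon^2}.\tag{9}$$

**Proof of Theorem 7** We may assume $N\le N_\epsilon$. Then $m\asymp\Lambda$, and $\mathcal P$ has width $m^2$. By (7), both terms of (4) that contain $\sigma$ are $O(mN)$. It remains to bound

$$N'=\frac{L\Delta}{\epsilon^2}+\frac{L^2H}{\epsilon^2}+\frac{\Delta L^2\sqrt H}{\epsilon^3}.$$

If $A\ge1$ in (8), then $L\sqrt H\ge\epsilon$. The third term of $N'$ then dominates the first, and (9) gives $N'\lesssim m^{12}N$.

If $A<1$, then $m\rho\le\sqrt H\lesssim m^6\epsilon/L$. Now (7) gives $N\gtrsim1+L\Delta/(m^6\epsilon^2)$, so

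$$N'\lesssim m^{12}+m^6L\Delta/\epsilon^2\lesssim m^{12}N.$$

Finally, when $\sigma=0$, the chain game supplies the germ of $f$ in both examples. ∎

### B.4. Extensions

A *round* is a batch of queries chosen before any of their replies is seen. One step of NSO is one round.

**Theorem 10** *Let Assumptions 1 and 2 hold, with $\epsilon^2\le cL\Delta$. Put $\nu^2=\sigma^2+L^2H$.*

1. *For every $\mathcal P$, one can achieve $\mathbb E\|\nabla F(\widehat W)\|^2\le\epsilon^2$ in $O\big(1+\frac\Delta{\bar\rho\epsilon}\sqrt{\log(3+\nu/\epsilon)}\big)$ rounds of $O(1+d\nu^2/\epsilon^2)$ queries each.*
2. *Let $\Lambda'=\log(2+N+N_\epsilon)$, and let $\mathcal P$ be Gaussian of width $C\Lambda'^2$. Any algorithm that achieves this guarantee with $N$ queries needs $\Omega\big(1+\frac\Delta{\bar\rho\epsilon\Lambda'}\big)$ rounds, even when $\sigma=0$.*

Splitting each round of part 1 into batches of size $k$ gives a rate in the parameters of [11]. For $\rho>0$ and fixed problem constants, $T$ rounds of $k$ queries achieve

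$$\mathbb E\|\nabla F(\widehat W)\|^2=\widetilde O\big((kT)^{-2/3}+T^{-2}\big).$$

The upper bound rests on a uniform estimate in the spirit of [4], which we prove assuming only bounded variance.

**Lemma 11** *Let $\delta^{-2}=16\log(3+\nu/\epsilon)$. For any $W$, one round of $O(1+d\nu^2/\epsilon^2)$ queries yields an explicit vector field $\hat v$ with*

$$\mathbb E\sup_{\|u\|\le\delta}\|\hat v(u)-\nabla F(W+\rho u)\|^2\le\epsilon^2.$$

**Proof of Theorem 10** For part 1, run the iteration of Lemma 6. One application of Lemma 11 at the current iterate supplies $v_t$ for $1+\lfloor\delta\rho/\eta\rfloor$ consecutive iterates, since they all lie within $\delta\rho$ of the first. The number of rounds is at most

$$1+\frac{T\eta}{\max\{\eta,\delta\rho\}}\le1+\frac{2\Delta}{\delta\bar\rho\epsilon}.$$

Replace $\epsilon$ by $\epsilon/7$.

For part 2, use the example of Section B.2 with $A=1$. The second case of Lemma 9 shows that at least $n\ge(1+t)/3$ rounds are needed, and $t\gtrsim\Delta/(m\bar\rho\epsilon)$. ∎

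## Appendix C. Proofs for Technical Lemmas

### C.1. Proof of Lemma 5

Each estimator is the sum of its *exact part*, obtained by replacing $g$ with $\nabla f$, and an uncorrelated oracle error. We use $\operatorname{Var}X\le\mathbb E\|X-x\|^2$ for any fixed $x$.

The estimator $\mathsf P$ is unbiased by symmetry, and its oracle error has variance at most $\sigma^2$. Its exact part is within $L\|U\|$ of $\nabla f(W)$. With a Lipschitz Hessian, the linear terms cancel and this distance is at most $M\|U\|^2/2$.

For $r>\rho$, the estimator $\mathsf D$ is unbiased and its oracle error has variance at most $2\sigma^2$. Its exact part has norm at most $Lr$. With a Lipschitz Hessian, the exact part is within $Mr\|U\|$ of $\nabla f(W)-\nabla f(W')$. This suffices because $H\le\sqrt G$.

Now let $0<r\le\rho$, and let $\phi$ be the density of $N(0,\rho^2)$. Put $\Phi(x)=\mathbb E\,\nabla f(Y+xe)$ and $\Psi(x)=\phi(x-r/2)-\phi(x+r/2)$. The variable $\langle Z,e\rangle$ is independent of $Y$, and $\Psi$ is odd. Hence

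$$\nabla F(W)-\nabla F(W')=\int_{\mathbb R}\Phi(x)\Psi(x)\,dx=\int_0^\infty\big(\Phi(x)-\Phi(-x)\big)\Psi(x)\,dx.$$

In spherical coordinates, the density of $\tau$ at $x>0$ is

$$\frac{2\pi x^2}{(2\pi\rho^2)^{3/2}}\int_{-1}^1\exp\Big(-\frac{x^2+r^2/4-rxy}{2\rho^2}\Big)dy=\frac{2x}r\,\Psi(x).$$

The two displays show that $\mathsf D$ is unbiased.

A noncentral chi-square variable stochastically dominates the central one, so $\mathbb E\,\tau^{-2}\le\rho^{-2}\,\mathbb E\|Z'\|^{-2}=\rho^{-2}$. The oracle error thus has variance at most $\sigma^2r^2/(2\rho^2)$. The exact part has norm at most $\frac r{2\tau}\cdot2L\tau=Lr$.

With a Lipschitz Hessian, the exact part is $r$ times the average of $\nabla^2f(Y+xe)e$ over $|x|\le\tau$. Let $\bar W=(W+W')/2$. The exact part is then within $Mr(\|Y-\bar W\|+\tau)$ of $r\nabla^2f(\bar W)e$. Finally,

$$\mathbb E(\|Y-\bar W\|+\tau)^2\le2(H-\rho^2)+2(3\rho^2+r^2/4)\le7H\le9\sqrt G.\qquad∎$$

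### C.2. Proof of Lemma 6

Put $\zeta_t=\|v_t-\nabla F(W_t)\|$. Since $\nabla F$ is $L$-Lipschitz and $L\eta=\epsilon$,

$$F(W_{t+1})\le F(W_t)-\eta\|v_t\|+\eta\zeta_t+\eta\epsilon/2.$$

Summing and using $\Delta\le T\eta\epsilon$ gives $\bar v\le\frac32\epsilon+\frac1T\sum_t\zeta_t$. Hence $(\mathbb E\,\bar v^2)^{1/2}\le\frac52\epsilon$.

At least $T/2$ indices satisfy $\|v_t\|\le2\bar v$. The selected index $\hat t$ therefore has $\mathbb E\,\zeta_{\hat t}^2\le\frac2T\sum_t\mathbb E\,\zeta_t^2\le2\epsilon^2$. As $\|\nabla F(\widehat W)\|\le2\bar v+\zeta_{\hat t}$, its $L^2$ norm is at most $(5+\sqrt2)\epsilon\le7\epsilon$. ∎

### C.3. Proof of Lemma 8

**Part (a).** Depth zero is immediate. The recursion for $V_\ell$ gives $V_\ell\lesssim2^\ell$. Let $D_\ell'$ and $D_\ell''$ be the suprema of $\|\nabla R\|$ and $\|\nabla^2R\|$ over all chains of depth $\ell$.

In (5), the terms $rQ^\pm q$ and $r\psi$ have gradient $O(1)$ and Hessian $O(1/r)$. The gate has gradient $O(1/r)$ and Hessian $O(1/r^2)$. Since $P^-$ and $P^+$ enter through a convex combination,

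$$D_\ell'\le D_{\ell-1}'+C\Big(1+\frac{V_\ell}r\Big),\qquad D_\ell''\le D_{\ell-1}''+C\Big(\frac{1+D_{\ell-1}'}r+\frac{V_\ell}{r^2}\Big).$$

With $r=(3/2)^\ell$, the first inequality gives $D_\ell'\lesssim(4/3)^\ell$. The increments in the second are then $O((8/9)^\ell)$, so $D_\ell''\lesssim1$. Also $\|\nabla^2B_\ell\|\le\theta$.

At depth zero, $\Gamma_\kappa=\langle\kappa,\varphi\rangle$. At higher depths, $\Gamma_\kappa=(1-\chi(u-a))\Gamma_\kappa^-+\chi(u-a)\Gamma_\kappa^+$. For $\|\kappa\|_\infty\le1$, this gives $|\Gamma_\kappa|\le3$. The gradient bound grows by $O(1/r)$ per level, so it stays bounded. The same is then true of the Hessian bound. We choose $C_0$ to cover these bounds and to satisfy $V_\ell\le C_0n$.

**Part (b).** First let $\theta=1$ and $\kappa=\mathbf a$. For $\|u-a\|>\frac18$, define the unit vector

$$e(u,a)=\begin{cases}(a-u)/\|a-u\|,&\|u\|\le2,\\-u/\|u\|,&\|u\|>2.\end{cases}$$

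Along this direction, $q_a(u)-\frac12\|u\|^2$ has derivative at least $\frac18$. Indeed, the derivative is $\|a-u\|$ in the first case and at least $\|u\|-1$ in the second. The gate and ramp of $a$ have nonnegative derivatives in this direction.

Call a chain *finished* at a point if its last register is within $\frac18$ of its last key. There $Q=1$. We claim that at any unfinished point, some unit vector $e$ satisfies

$$\partial_e(R-B_\ell)\ge\tfrac18\quad\text{and}\quad\partial_eQ\ge0.\tag{10}$$

At depth zero, take $e(x,a)$. For the induction step, we differentiate in the coordinates $(x,ru,rv)$ and consider three cases.

1. *$\frac18<\|u-a\|<\frac14$.* Move $u$ toward $a$. Since $P^-\le V_{\ell-1}+6r\le P^+$, the change in the gate contributes a nonnegative amount. The ramp contributes at least $3$, the guide $q_a$ at least $-1$, and the background at least $-\frac54$. The sum exceeds $\frac18$, and $Q$ does not change.

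2. *$\|u-a\|\ge\frac14$.* The gate of $a$ and its gradient vanish. If the minus chain is unfinished, move $x$ along its direction from (10). The extra term $rq_a\,\partial_eQ^-$ is nonnegative. If it is finished, then $Q^-=1$, and we move $u$ along $e(u,a)$. In both cases the derivative is at least $\frac18$, and $Q$ does not change.

3. *$\|u-a\|\le\frac18$.* The gate of $a$ equals $1$. If the plus chain is unfinished, move $x$ along its direction, as in case 2. Otherwise $Q^+=1$. The whole chain is unfinished, so $\|v-a'\|>\frac18$. Moving $v$ along $e(v,a')$ gives both inequalities.

This proves (10). Hence $\|\nabla h(x;\mathbf a)\|\ge\frac18$ unless $x$ touches $a_K$. The same holds at depth zero with $\theta>1$. There the gradient is $\theta x-a$ for $\|x\|\le2$, and has norm at least $1$ elsewhere.

By part (a),

$$\|\nabla\bar h(x;\kappa)-\nabla h(x;\mathbf a)\|\le C_0\|\kappa-\mathbf a\|_\infty+C_0\varrho\sqrt p\le\tfrac1{16}.$$

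No factor $\theta$ appears, because averaging preserves the gradient of the quadratic background. This proves the gradient claim.

For the gap, first let $\ell\ge1$. Then $h(0;\mathbf a)\le0$ and $h(\cdot;\mathbf a)\ge-V_\ell$. Also $|\bar h(x;\kappa)-h(x;\mathbf a)|\le C_0c_0+C_0c_0^2/2\le\frac1{16}$, and likewise for $\kappa'$. The gap is at most $V_\ell+\frac18\le2C_0n$.

Now let $\ell=0$. Since $\varphi$ is odd and $1$-Lipschitz, $\|\mathbb E\,\varphi(x+\varrho Z)\|\le\|x\|$. Therefore

$$\bar h(0;\kappa')-\bar h(x;\kappa)\le\|\kappa\|\|x\|-\tfrac\theta2\|x\|^2\le\frac{\|\kappa\|^2}{2\theta}\le\frac1\theta.$$

**Part (c).** Define $h_j$ by replacing the gates and ramps of $a_j,\dots,a_K$ with zero. They already vanish near any point that touches none of these keys.

By induction on (5), the guide of key $i+1$ appears only multiplied by the gate of key $i$. There are three new consecutive pairs to check. The guide $q_a$ is multiplied by $Q^-$, all of $R^+$ by $\chi(u-a)$, and $q_{a'}$ by $Q^+$. Thus $h_j$ contains no guide with index above $j$, and key $j$ enters only through its guide. If $j$ is a leaf, that guide is $q_{\kappa_j}$. ∎

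### C.4. Proof of Lemma 9

If $\|u-a\|\le\frac12$ and $\|a\|=1$, then $\langle a,u/\|u\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, a fixed point touches a given uniformly random key with probability at most $\exp(-3m/8)$.

Fix the algorithm's randomness, and regard its output as one more query point. Let $\tau_j$ be the index of the first point that touches any of $a_j,\dots,a_K$, or $\infty$ if there is none. Put $\tau_0=1$. The sequence $\tau_j$ is nondecreasing. Let $s=\lfloor A^2/8\rfloor$, and for each leaf $j$ define

$$\mathcal E_j=\{\tau_j<\infty,\ \tau_j\le\tau_{j-1}+s\}.$$

To bound its probability, condition on all keys and hints with index below $j$, and simulate the algorithm as follows.

- Answer queries using $h_{j-1}$ until a query touches $a_{j-1}$. For $j=1$, skip this phase.
- Starting with that query, answer $s$ queries using $h_j$. Then record one more point and stop.

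The simulation also stops at the output, and in any case after $N+1$ points.

On $\mathcal E_j$, Lemma 8(c) shows that every simulated reply before time $\tau_j$ is correct. Some simulated point then touches one of $a_j,\dots,a_K$. The keys after $a_j$ are independent of the simulation. They are touched with probability at most $(N+1)K\exp(-3m/8)$.

The simulation depends on $a_j$ only through at most $s$ distinct hints. Given $a_j$, these are i.i.d., so we may draw $s$ hints in advance and assign them to labels in order of first use. Compare this with the law under which the hints have uniform signs, independent of $a_j$. Under that law, $a_j$ is touched with probability at most $(N+1)\exp(-3m/8)$. The likelihood ratio of the true law has second moment $(1+A^{-2})^{ms}\le\exp(m/8)$. By Cauchy–Schwarz, the simulation touches $a_j$ with probability at most $\sqrt{N+1}\exp(-m/8)$.

Summing over the leaves,

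$$\Pr\Big[\bigcup_j\mathcal E_j\Big]\le2(N+1)K^2\exp(-m/8)\le\tfrac14.$$

Outside this event, an output that touches $a_K$ forces $N+1\ge\tau_K\ge1+n(s+1)$. This gives $N>nA^2/8$ and proves the first case.

For the second case, $A=1$ and $s=0$. Let $\tau_j$ count rounds, with the output as one more round. The simulation records the first round that touches $a_{j-1}$, or the first round if $j=1$, and stops without answering it. The same probability bounds apply. Outside $\bigcup_j\mathcal E_j$, touching $a_K$ forces $\tau_K\ge1+n$, which requires at least $n$ rounds of queries. ∎

### C.5. Proof of Lemma 11

Query $g_0=g(W)$ and $g_j=g(W+U_j)$ for $j=1,\dots,k$, where the $U_j=U_j'+\rho Z_j$ are independent. Put $Y_j=g_j-g_0$. Let $\pi(x)=\exp(\min\{x,1\})$, which is bounded by $3$ and $3$-Lipschitz. Define

$$\hat v(u)=g_0+\exp(-\|u\|^2/2)\,\frac1k\sum_{j=1}^k\pi(\langle Z_j,u\rangle)\,Y_j.$$

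We have $\mathbb E[\|Y_1\|^2\mid U_1',Z_1]\le2\sigma^2+L^2\|U_1\|^2$ and $\mathbb E\|U_1\|^2\|Z_1\|^2\le(d+2)H$. Hence

$$\mathbb E\|Y_1\|^2\le2\nu^2,\qquad\mathbb E\big[\|Y_1\|^2(1+\|Z_1\|^2)\big]\le4d\nu^2.\tag{11}$$

Write $\mathbb E_0$ for expectation given $g_0$.

*Bias.* A Gaussian change of measure gives

$$\nabla F(W+\rho u)=g_0+\mathbb E_0\big[\exp(\langle Z_1,u\rangle-\|u\|^2/2)\,Y_1\big].$$

For $\|u\|\le\delta\le\frac14$,

$$\mathbb E\big[\exp(2\langle Z,u\rangle-\|u\|^2)\,\mathbf 1\{\langle Z,u\rangle>1\}\big]=\exp(\|u\|^2)\Pr\big[\langle Z,u\rangle>1-2\|u\|^2\big]\le2\exp\Big(-\frac1{4\delta^2}\Big).$$

By Cauchy–Schwarz and (11), the $L^2$ norm of $\sup_u\|\mathbb E_0\hat v(u)-\nabla F(W+\rho u)\|$ is at most

$$2\nu\exp\Big(-\frac1{8\delta^2}\Big)=\frac{2\nu}{(3+\nu/\epsilon)^2}\le\frac\epsilon2.$$

*Fluctuation.* The quantity $\sup_u\|\hat v(u)-\mathbb E_0\hat v(u)\|$ is at most

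$$\Xi=\sup_{\|u\|\le\delta}\Big\|\frac1k\sum_j\Big(\pi(\langle Z_j,u\rangle)Y_j-\mathbb E_0\big[\pi(\langle Z_j,u\rangle)Y_j\big]\Big)\Big\|.$$

Resampling term $j$ changes $\Xi$ by at most $3(\|Y_j\|+\|Y_j'\|)/k$, where $Y_j'$ is the new copy. The Efron–Stein inequality bounds the conditional variance of $\Xi$ by $18\,\mathbb E_0\|Y_1\|^2/k$.

Let $\gamma_j,\gamma_j'$ be independent standard Gaussians. Symmetrization gives

$$\mathbb E_0\,\Xi\lesssim\frac1k\,\mathbb E_0\sup_{\|u\|\le\delta,\,\|y\|\le1}\sum_j\gamma_j\,\pi(\langle Z_j,u\rangle)\langle Y_j,y\rangle.$$

Given the samples, this Gaussian process has mean squared increments at most

$$18\sum_j\Big(\langle Y_j,y-y'\rangle^2+\|Y_j\|^2\langle Z_j,u-u'\rangle^2\Big).$$

These are the mean squared increments of $\sqrt{18}\sum_j\big(\gamma_j\langle Y_j,y\rangle+\gamma_j'\|Y_j\|\langle Z_j,u\rangle\big)$. By the Sudakov–Fernique inequality, the centered Gaussian process with larger increments has the larger expected supremum. Therefore

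$$\mathbb E_0\,\Xi\lesssim\frac1k\,\mathbb E_0\Big[\Big\|\sum_j\gamma_jY_j\Big\|+\Big\|\sum_j\gamma_j'\|Y_j\|Z_j\Big\|\Big]\lesssim\Big(\frac{\mathbb E_0[\|Y_1\|^2(1+\|Z_1\|^2)]}k\Big)^{1/2}.$$

Combining the mean and variance bounds with (11) gives $\mathbb E\,\Xi^2\lesssim d\nu^2/k$. Taking $k=1+\lceil Cd\nu^2/\epsilon^2\rceil$ makes this at most $\epsilon^2/4$. Adding the bias and the fluctuation in $L^2$ completes the proof. ∎
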